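\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hv}{\hat{v}}
\newcommand{\hh}{\hat{h}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rms}[1]{[\![\,#1\,]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Single-Loop Stochastic Bilevel
Optimization with Approximate Implicit Differentiation}
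\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic bilevel problems in machine learning are often solved by single-loop
methods, which take one step on each subproblem per upper-level step. For the
Single-loop Stochastic Approximate Implicit Differentiation (SSAID) algorithm,
the main theorem of Zhou, Luo, Dai and Ye (2026) bounds the average squared
hypergradient over $K$ iterations by $\cO(\kappa^7K^{-1/2})$, where $\kappa$ is
the lower-level condition number. We give a short, self-contained proof. We
measure the tracking errors at a moving average of the upper-level iterates,
which appears only in the analysis. One elementary lemma, applied three times,
then bounds all the errors. With the same algorithm and step sizes, and without
the stability hypothesis of the original theorem, the proof gives the stronger
rate $\cO(\kappa^5K^{-1/2})$. The oracle complexity improves accordingly from
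$\cO(\kappa^{14}\epsilon^{-2})$ to $\cO(\kappa^{10}\epsilon^{-2})$.
\end{abstract}

\section{Introduction}

Bilevel optimization (BLO) describes learning tasks in which one training
problem sits inside another. Examples are hyperparameter tuning
\citep{franceschi2017}, meta-learning \citep{finn2017} and architecture search
\citep{liu2018}. This paper concerns the stochastic problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^m}\Phi(x)=f(x,y^*(x)),\qquad
y^*(x)=\arg\min_{y\in\R^n}g(x,y),
\end{equation}
with $f(x,y)=\EE_\xi[F(x,y;\xi)]$ and $g(x,y)=\EE_\zeta[G(x,y;\zeta)]$. The
function $g$ is strongly convex in $y$ with condition number $\kappa$, and
$\Phi$ may be nonconvex.

To evaluate the hypergradient $\nabla\Phi(x)$, one needs $y^*(x)$ and the
solution $v^*(x)$ of a linear system. \emph{Approximate Implicit
Differentiation (AID)} replaces both by iterative estimates. Multi-loop methods
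refine these estimates many times before moving $x$. The single-loop method
SSAID (Algorithm~\ref{alg:ssaid}) spends one stochastic step on each. The main
theorem of \citet{zhou2026a} states that SSAID nevertheless converges at the
rate $\cO(\kappa^7K^{-1/2})$.

The difficulty is that the targets $y^*(x_k)$ and $v^*(x_k)$ move with the
noise in $x_k$. All step sizes have the same order in $K$, so bounding each
movement by its length leaves a tracking error that does not tend to zero. The
proof must use cancellation in the noise. A Taylor expansion of the targets
would reveal it, but the standard assumptions make $v^*$ only Lipschitz.

We let the cancellation occur before the nonlinear maps are applied. Let $z_k$
be the exponential moving average of $x_k$ whose weight is the contraction rate
of the inner updates. The lag $x_k-z_k$ obeys a linear recursion, in which the
noise contributes only its variance. The same lag controls both the movement of
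the targets $y^*(z_k),v^*(z_k)$ and the error made by querying the oracles at
$x_k$ instead of $z_k$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof.} A single tracking lemma (Lemma~\ref{lem:track})
bounds the lag, the lower-level error and the linear system error, in that
order. The usual descent inequality then finishes the argument. There is no
Lyapunov function to tune and no recursion to unroll. Beyond textbook facts, we
use only the hypergradient formula.
\item \textbf{A stronger statement.} For the step sizes of \citet{zhou2026a} we
obtain the rate $\cO(\kappa^5K^{-1/2})$ with explicit constants
(Theorem~\ref{thm:main}). We do not need their hypothesis that the lower-level
error stays bounded in mean square.
\end{itemize}

\section{Related Work}

Non-asymptotic guarantees for stochastic BLO begin with \citet{ghadimi2018}. The
warm-started multi-loop methods of \citet{ji2021} and \citet{arbel2021} reach
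the complexity $\cO(\kappa^9\epsilon^{-2})$. Deterministic single-loop AID is
analyzed by \citet{ji2022} and, more sharply, by \citet{zhou2026b}. For
stochastic methods with step sizes of equal order, \citet{chen2021} control the
moving target through the smoothness of $y^*$. \citet{dagreou2022} do the same
with $v^*$ for SOBA, the simultaneous-update counterpart of SSAID, and this
requires one more order of smoothness of $f$ and $g$. \citet{chen2024} avoid
that requirement by adding a moving average of hypergradients to the algorithm.

Two works are closest to ours. \citet{huang2024} prove the rate
$\cO(K^{-1/2})$ for coupled stochastic approximation with Lipschitz targets,
and apply it to unmodified SOBA. Thus the dependence on $K$ under standard
smoothness was already known for that method. \citet{chandak2025} studies two
coupled contractive iterations. He subtracts an exponentially averaged noise
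sequence from the slow iterate, and measures the fast error at the resulting
auxiliary point.

\paragraph{Comparison with Our Result.}
Tracking at a smoothed point that exists only in the proof is the idea of
\citet{chandak2025}, and our argument is a variant of it. We average the
iterate itself, at the inner contraction rate, which makes all three errors
instances of one inequality. The averaged point moves much like the momentum
iterate of \citet{chen2024}. We keep the negative squared-direction term in the
descent inequality, as do \citet{chen2021} and \citet{dagreou2022}, and we
combine errors before squaring them, as do \citet{zhou2026b}. The estimates in
Section~\ref{sec:useful} are standard \citep{ghadimi2018,zhou2026a}, and we
prove them in full. Appendix~\ref{app:related} compares the proofs further.

\section{Background and Algorithm}

\textbf{Gradient Estimation.} Put
$h(x,y,v)=\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)\,v$. Under the assumptions of
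Section~\ref{sec:assum}, the implicit function theorem gives
\citep{ghadimi2018}
\begin{equation}\label{eq:hyper}
\begin{aligned}
\nabla\Phi(x)&=h\big(x,y^*(x),v^*(x)\big),\\
v^*(x)&=\big[\nabla^2_{yy}g(x,y^*(x))\big]^{-1}\nabla_yf(x,y^*(x)).
\end{aligned}
\end{equation}

\noindent\textbf{SSAID Algorithm.} Algorithm~\ref{alg:ssaid} is the method
studied by \citet{zhou2026a}. An iteration takes a warm-started step toward
$y^*(x_k)$, then a warm-started step on the linear system for $v^*(x_k)$, and
then moves $x_k$ against a sample of $h$.

\begin{algorithm}[ht]
\caption{SSAID}\label{alg:ssaid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step sizes $\alpha,\eta,\beta>0$ and points $x_0$,
$\hy_{-1}=y_0$, $\hv_{-1}=v_0$.
\FOR{$k=0,1,\dots,K-1$}
\STATE Draw fresh independent samples $\xi_k^v,\xi_k^x\sim\cD_f$ and
$\pi_k,\zeta_k',\zeta_k\sim\cD_g$
\STATE $\hy_k=\hy_{k-1}-\alpha\nabla_yG(x_k,\hy_{k-1};\pi_k)$
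\STATE $\hv_k=\big(I-\eta\nabla^2_{yy}G(x_k,\hy_k;\zeta_k')\big)\hv_{k-1}
+\eta\nabla_yF(x_k,\hy_k;\xi_k^v)$
\STATE $\hh_k=\nabla_xF(x_k,\hy_k;\xi_k^x)
-\nabla^2_{xy}G(x_k,\hy_k;\zeta_k)\,\hv_k$
\STATE $x_{k+1}=x_k-\beta\hh_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We fix the setting, record two standard lemmas, and then derive the theorem.
The proofs are in Appendices~\ref{app:step}--\ref{app:main}.

\subsection{Definitions and Assumptions}\label{sec:assum}

\begin{definition}[Stationarity and Oracle Complexity]
A random point $x$ is $\epsilon$-stationary if
$\EE\norm{\nabla\Phi(x)}^2\le\epsilon$. The oracle complexity of producing such
a point is the larger of two counts: stochastic gradients, and stochastic
Jacobian- or Hessian-vector products.
\end{definition}

\begin{definition}[Filtration]
The $\sigma$-fields $\cF_k^0\subset\cF_k^y\subset\cF_k^v$ are generated by the
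samples used before the computation of $\hy_k$, of $\hv_k$ and of $\hh_k$,
respectively. In particular, $x_0,\dots,x_k$ are $\cF_k^0$-measurable.
\end{definition}

The following six assumptions are those of \citet{zhou2026a}, and they are in
force throughout. Lipschitz conditions refer to the pair $(x,y)$, and matrices
carry the operator norm.

\begin{assumption}\label{as:1}
Every $G(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:2}
Every $F(\cdot\,;\xi)$ is $M$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:3}
Every $\nabla F(\cdot\,;\xi)$ and $\nabla G(\cdot\,;\zeta)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:4}
Every $\nabla^2_{xy}G(\cdot\,;\zeta)$ and $\nabla^2_{yy}G(\cdot\,;\zeta)$ is
$\rho$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:5}
At each point, $\nabla F$, $\nabla G$, $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$
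are unbiased estimates of the corresponding derivatives of $f$ and $g$, each
with mean squared error at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:6}
The gap $\Delta=\Phi(x_0)-\inf\Phi$ is finite.
\end{assumption}

By averaging, $f$ and $g$ also satisfy Assumptions~\ref{as:1}--\ref{as:4}. We
always take
\[
\alpha=\eta\le 1/L,\qquad\text{and write}\qquad
\theta=\mu\alpha\in(0,1],\qquad\kappa=L/\mu\ge1 .
\]
The other constants are
\begin{equation}\label{eq:const}
\begin{gathered}
\Lambda=L+\rho M/\mu,\qquad \ell=(1+\kappa)^2\Lambda,\\
R=\norm{y_0-y^*(x_0)},\qquad V=\norm{v_0}+M/\mu,\qquad s=\sigma(1+V).
\end{gathered}
\end{equation}
As in \citet{zhou2026a}, $\cO(\cdot)$ treats $L,M,\rho,\sigma$ and the initial
quantities $\Delta,R,\norm{v_0}$ as fixed. Thus $\Lambda$, $V$ and $s$ are
$\cO(\kappa)$.

\subsection{Useful Lemmas}\label{sec:useful}

The first lemma compares the noiseless updates at $x$ with the exact solutions
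at an arbitrary reference point $z$.

\begin{lemma}[Noiseless Updates]\label{lem:step}
Let $x,z\in\R^m$ and $y,v\in\R^n$, and put $r=\norm{x-z}+\norm{y-y^*(z)}$. With
all derivatives of $f$ and $g$ evaluated at $(x,y)$,
\begin{align}
\norm{y-\alpha\nabla_yg-y^*(z)}
&\le(1-\theta)\norm{y-y^*(z)}+\theta\kappa\norm{x-z},\label{eq:stepy}\\
\norm{(I-\alpha\nabla^2_{yy}g)v+\alpha\nabla_yf-v^*(z)}
&\le(1-\theta)\norm{v-v^*(z)}+\theta\Lambda r/\mu,\label{eq:stepv}\\
\norm{h(x,y,v)-\nabla\Phi(z)}
&\le L\norm{v-v^*(z)}+\Lambda r.\label{eq:steph}
\end{align}
The maps $y^*$, $v^*$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$,
$(1+\kappa)\Lambda/\mu$ and $\ell$, respectively.
\end{lemma}

By unbiasedness, $\EE[\hy_k\mid\cF_k^0]$ is the update in \eqref{eq:stepy} at
$(x_k,\hy_{k-1})$, and $\EE[\hv_k\mid\cF_k^y]$ is the update in
\eqref{eq:stepv} at $(x_k,\hy_k,\hv_{k-1})$. Likewise,
\[
h_k:=\EE[\hh_k\mid\cF_k^v]=h(x_k,\hy_k,\hv_k).
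\]

\begin{lemma}[Noise]\label{lem:noise}
All iterates are square integrable. The mean squared distances of $\hy_k$,
$\hv_k$ and $\hh_k$ from these three conditional means are at most
$\alpha^2\sigma^2$, $\alpha^2s^2$ and $s^2$, respectively.
\end{lemma}

\subsection{Convergence Analysis}

We measure a random sequence $(a_k)$ by its root mean square over both time and
randomness,
\[
\rms{a_k}=\Big(\frac1K\sum_{k=0}^{K-1}\EE\norm{a_k}^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality. The argument has
three steps.
\begin{itemize}
\item \textbf{Tracking.} The two inner errors are bounded by the lag of a moving
average, and the lag is bounded by $\rms{h_k}$ (Corollary~\ref{cor:three}).
\item \textbf{Estimation.} Hence the hypergradient bias is at most
$\frac12\rms{h_k}$ plus a small remainder (Lemma~\ref{lem:bias}).
\item \textbf{Descent.} The decrease of $\Phi$ absorbs a bias of this size
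(Theorem~\ref{thm:main}).
\end{itemize}

\subsubsection{Bounding Lower-level and Linear System Errors}

Define the moving average and its lag by
\[
z_{-1}=x_0,\qquad z_k=(1-\theta)z_{k-1}+\theta x_k,\qquad d_k=x_k-z_k
\qquad(k\ge0).
\]
Set $d_{-1}=\hh_{-1}=h_{-1}=0$. Rearranging the definition gives, for $k\ge0$,
\begin{align}
(1-\theta)(z_k-z_{k-1})&=\theta d_k,\label{eq:move}\\
d_k=(1-\theta)(x_k-z_{k-1})&=(1-\theta)(d_{k-1}-\beta\hh_{k-1}).\label{eq:lag}
\end{align}

\begin{lemma}[Tracking]\label{lem:track}
Let $u^*:\R^m\to\R^p$ be $\lambda$-Lipschitz and let $u_{-1}\in\R^p$. For
$k\ge0$, let $u_k\in\R^p$ and $b_k\ge0$ be square integrable, and let
$\bar u_k$ be the conditional mean of $u_k$ given some $\sigma$-field for which
$u^*(z_k)$ is measurable. Suppose that
\[
\norm{\bar u_k-u^*(z_k)}\le(1-\theta)\norm{u_{k-1}-u^*(z_k)}+\theta b_k,
\qquad \EE\norm{u_k-\bar u_k}^2\le\nu^2 .
\]
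Then
\[
\rms{u_k-u^*(z_k)}\le\lambda\rms{d_k}+\rms{b_k}
+\frac1{\sqrt\theta}\Big(\nu+\frac{\norm{u_{-1}-u^*(x_0)}}{\sqrt K}\Big).
\]
\end{lemma}

We apply the lemma to $d_k$, $\hy_k$ and $\hv_k$. Write
\[
H=\rms{h_k},\qquad D=\rms{d_k},\qquad
Y=\rms{\hy_k-y^*(z_k)},\qquad W=\rms{\hv_k-v^*(z_k)},
\]
and collect the effects of noise and initialization in
\[
\delta_y=\frac1{\sqrt\theta}\Big(\alpha\sigma+\frac R{\sqrt K}\Big),\qquad
\delta_v=\frac1{\sqrt\theta}\Big(\alpha s+\frac V{\sqrt K}\Big).
\]

\begin{corollary}\label{cor:three}
For every $\beta>0$,
\[
D\le\frac\beta\theta H+\frac{\beta s}{\sqrt\theta},\qquad
Y\le2\kappa D+\delta_y,\qquad
W\le\frac\Lambda\mu\big((2+\kappa)D+Y\big)+\delta_v .
\]
\end{corollary}

\begin{remark}\label{rem:why}
The first bound shows what the averaging gains. If the targets were placed at
$x_k$, the role of $D$ would be played by $\rms{x_k-x_{k-1}}/\theta$. The noise
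term would then be $\beta s/\theta$, which does not decrease when $\beta$ and
$\theta$ shrink in proportion. Here it is $\beta s/\sqrt\theta$.
\end{remark}

\subsubsection{Controlling Hypergradient Estimation Quality}

Substituting Corollary~\ref{cor:three} into \eqref{eq:steph} bounds the bias at
the actual iterates $x_k$.

\begin{lemma}[Bias]\label{lem:bias}
Let $\delta=(1+\kappa)\Lambda\delta_y+2L\delta_v$. If $\beta\le\theta/(8\ell)$,
then
\[
B:=\rms{h_k-\nabla\Phi(x_k)}\le\tfrac12H+\delta .
\]
\end{lemma}

\subsubsection{Convergence Rate to Stationarity}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:6} hold. Run Algorithm~\ref{alg:ssaid} for
$K\ge1$ iterations with $\alpha=\eta\le1/L$ and $\beta\le\mu\alpha/(8\ell)$.
Then, with $\delta$ as in Lemma~\ref{lem:bias},
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\EE\norm{\nabla\Phi(x_k)}^2
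\le\frac{2\Delta}{\beta K}+3\delta^2 .
\end{equation}
In particular, let $\alpha=\eta=1/(2L\sqrt K)$ and
$\beta=c_\beta\kappa^{-4}\alpha$, where the constant $c_\beta>0$ is small enough
for the condition on $\beta$; any $c_\beta\le L^2/(32(L^2+\rho M))$ will do.
Then
\[
\frac1K\sum_{k=0}^{K-1}\EE\norm{\nabla\Phi(x_k)}^2=\cO(\kappa^5K^{-1/2}).
\]
The same bound holds for $\EE\norm{\nabla\Phi(x_\tau)}^2$, where $\tau$ is
uniform on $\{0,\dots,K-1\}$ and independent of the run. The oracle complexity
is $\cO(\kappa^{10}\epsilon^{-2})$.
\end{theorem}
\end{tcolorbox}

\begin{remark}
Since $\kappa\ge1$, Theorem~\ref{thm:main} implies the bounds
$\cO(\kappa^7K^{-1/2})$ and $\cO(\kappa^{14}\epsilon^{-2})$ of
\citet[Theorem~25]{zhou2026a}. That theorem also assumes $K\ge4$ and a uniform
bound on $\EE\norm{\hy_{k-1}-y^*(x_k)}^2$. Our smallness condition on $c_\beta$
is no more restrictive than theirs. Absorbing the gradient terms in the last
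step of their proof requires $\beta\le\mu\alpha/(32C_1)$, where their constant
$C_1$ equals $\kappa(2+\kappa)\Lambda\ge\frac34\ell$. This forces
$\beta\le\mu\alpha/(24\ell)$.
\end{remark}

\section{Conclusion}

When the errors of SSAID are measured at a moving average of the upper-level
iterates, its convergence follows from one tracking lemma and the descent
inequality. The argument needs only Lipschitz continuity of the solution maps.
It proves the theorem of \citet{zhou2026a} with fewer hypotheses and with the
complexity $\cO(\kappa^{10}\epsilon^{-2})$.

\textbf{Future Research Directions:} We do not claim that the power of $\kappa$
is optimal, and a lower bound for SSAID would be informative. It would also be
useful to have a version of Lemma~\ref{lem:track} for lower-level problems with
more than one solution.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
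Since $\mu I\preceq\nabla^2_{yy}g\preceq LI$ and $\alpha\le1/L$, we have
$\norm{I-\alpha\nabla^2_{yy}g}\le1-\theta$. So the update in \eqref{eq:stepy} is
$(1-\theta)$-Lipschitz in $y$, and the update in \eqref{eq:stepv} is
$(1-\theta)$-Lipschitz in $v$. Also $h$ is $L$-Lipschitz in $v$, because
$\norm{\nabla^2_{xy}g}\le L$. It therefore suffices to prove \eqref{eq:stepy}
for $y=y^*(z)$, and \eqref{eq:stepv}--\eqref{eq:steph} for $v=v^*(z)$.

After these substitutions, the three vectors on the left vanish at
$(x,y)=(z,y^*(z))$, by optimality of $y^*(z)$ and \eqref{eq:hyper}. The first is
Lipschitz in $x$ with constant $\alpha L=\theta\kappa$. Since
$\norm{v^*(z)}\le M/\mu$, the other two are Lipschitz in $(x,y)$ with constants
$\alpha\Lambda=\theta\Lambda/\mu$ and $\Lambda$. This proves the inequalities.

Now take $y=y^*(x)$ and $v=v^*(x)$, which the updates leave fixed. Then
\eqref{eq:stepy} gives $\norm{y^*(x)-y^*(z)}\le\kappa\norm{x-z}$, so
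$r\le(1+\kappa)\norm{x-z}$. Next, \eqref{eq:stepv} gives
$\norm{v^*(x)-v^*(z)}\le\Lambda r/\mu$. Finally, \eqref{eq:steph} gives
$\norm{\nabla\Phi(x)-\nabla\Phi(z)}\le(1+\kappa)\Lambda r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Assumptions~\ref{as:1}--\ref{as:3} give
$\norm{\hv_k}\le(1-\theta)\norm{\hv_{k-1}}+\theta M/\mu$, so $\norm{\hv_k}\le V$
for all $k\ge-1$. The noise in $\hy_k/\alpha$ is a gradient error, whose $L^2$
norm is at most $\sigma$ by Assumption~\ref{as:5}. The noise in $\hv_k/\alpha$
and in $\hh_k$ is a gradient error plus a matrix error applied to a vector of
length at most $V$. Its $L^2$ norm is therefore at most $\sigma+\sigma V=s$.
Each $x_k$ is bounded because $\|\hh_k\|\le M+LV$, and $\hy_k$ is square
integrable by induction using \eqref{eq:stepy}.
\end{proof}

\section{Proof of Lemma~\ref{lem:track}}
\begin{proof}
Put $a_k=\norm{u_k-u^*(z_k)}$ and $c_k=\lambda\norm{d_k}+b_k$. By
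\eqref{eq:move},
\[
(1-\theta)\norm{u^*(z_k)-u^*(z_{k-1})}\le\theta\lambda\norm{d_k},
\]
so the hypothesis gives $\norm{\bar u_k-u^*(z_k)}\le(1-\theta)a_{k-1}+\theta c_k$.
The vectors $u_k-\bar u_k$ and $\bar u_k-u^*(z_k)$ are orthogonal in $L^2$, by
the measurability assumption. Convexity of the square now yields
\[
\EE a_k^2\le(1-\theta)\,\EE a_{k-1}^2+\theta\,\EE c_k^2+\nu^2 .
\]
Sum over $0\le k<K$, move the terms $\EE a_k^2$ with $k\ge0$ to the left, and
divide by $\theta K$:
\[
\rms{a_k}^2\le\rms{c_k}^2+\frac{\nu^2}\theta+\frac{a_{-1}^2}{\theta K}.
\]
Take square roots and use $\rms{c_k}\le\lambda\rms{d_k}+\rms{b_k}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:three}}
\begin{proof}
Apply Lemma~\ref{lem:track} to each row below, with $\cF_{-1}^v$ trivial.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccccccc}
\toprule
$u_k$ & $u^*$ & $\lambda$ & $\sigma$-field & $b_k$ & $\nu$ & by\\
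\midrule
$d_k$ & $0$ & $0$ & $\cF_{k-1}^v$ & $\frac\beta\theta\norm{h_{k-1}}$
 & $\beta s$ & \eqref{eq:lag}\\
$\hy_k$ & $y^*$ & $\kappa$ & $\cF_k^0$ & $\kappa\norm{d_k}$
 & $\alpha\sigma$ & \eqref{eq:stepy}\\
$\hv_k$ & $v^*$ & $(1+\kappa)\frac\Lambda\mu$ & $\cF_k^y$
 & $\frac\Lambda\mu\big(\norm{d_k}+\norm{\hy_k-y^*(z_k)}\big)$
 & $\alpha s$ & \eqref{eq:stepv}\\
\bottomrule
\end{tabular}
\end{center}
The last column gives the hypothesis on $\bar u_k$, where \eqref{eq:stepy} and
\eqref{eq:stepv} are used with $x=x_k$ and $z=z_k$. Lemma~\ref{lem:step}
supplies $\lambda$ and Lemma~\ref{lem:noise} supplies $\nu$. The initial errors
are $0$, $R$ and $\norm{v_0-v^*(x_0)}\le V$. In the first row,
$\rms{h_{k-1}}\le H$ because $h_{-1}=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}
\begin{proof}
Use $\norm{\nabla\Phi(x_k)-\nabla\Phi(z_k)}\le\ell\norm{d_k}$ and
\eqref{eq:steph} with $z=z_k$. Then substitute the bounds on $W$, $Y$ and $D$ in
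turn:
\begin{align*}
B&\le\ell D+\Lambda(D+Y)+LW\\
&\le2\ell D+(1+\kappa)\Lambda Y+L\delta_v
 &&\text{as }\Lambda+\kappa(2+\kappa)\Lambda=\ell,\\
&\le4\ell D+(1+\kappa)\Lambda\delta_y+L\delta_v
 &&\text{as }\kappa(1+\kappa)\Lambda\le\ell,\\
&\le\tfrac12H+\tfrac12\sqrt\theta\,s+(1+\kappa)\Lambda\delta_y+L\delta_v
 &&\text{as }4\ell\beta\le\theta/2 .
\end{align*}
The claim follows because $\theta\le L\alpha$ gives
\begin{equation}\label{eq:small}
\sqrt\theta\,s\le L\alpha s/\sqrt\theta\le L\delta_v .
\end{equation}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The gradient $\nabla\Phi$ is $\ell$-Lipschitz. Conditioning on $\cF_k^v$ and
using Lemma~\ref{lem:noise}, we get
\[
\EE\Phi(x_{k+1})\le\EE\Phi(x_k)-\beta\,\EE\langle\nabla\Phi(x_k),h_k\rangle
+\frac{\ell\beta^2}2\big(\EE\norm{h_k}^2+s^2\big).
\]
Insert $2\langle a,b\rangle=\norm a^2+\norm b^2-\norm{a-b}^2$, sum over
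$0\le k<K$, and divide by $\beta K/2$:
\[
\rms{\nabla\Phi(x_k)}^2
\le\frac{2\Delta}{\beta K}+B^2-(1-\ell\beta)H^2+\ell\beta s^2 .
\]
Lemma~\ref{lem:bias} gives $B^2\le\frac12H^2+2\delta^2$. Since
$\ell\beta\le\theta/8\le1/8$, the terms in $H^2$ have a nonpositive sum. By
\eqref{eq:small}, $\ell\beta s^2\le\theta s^2\le\delta^2$. This proves
\eqref{eq:main}.

From $\ell\le4\kappa^3(L^2+\rho M)/L$ we get
$\mu/(8\ell)\ge\kappa^{-4}L^2/(32(L^2+\rho M))$, so the stated values of
$c_\beta$ are admissible. For $\alpha=1/(2L\sqrt K)$ we have
$1/\theta=2\kappa\sqrt K$, and the right side of \eqref{eq:main} equals
\[
\frac1{\sqrt K}\left(\frac{4L\Delta}{c_\beta}\,\kappa^4
+6\kappa\Big[(1+\kappa)\Lambda\Big(R+\frac\sigma{2L}\Big)+s+2LV\Big]^2\right).
\]
The square bracket is $\cO(\kappa^2)$ by \eqref{eq:const}, so this is
$\cO(\kappa^5K^{-1/2})$. The left side of \eqref{eq:main} equals
$\EE\norm{\nabla\Phi(x_\tau)}^2$. Hence $K=\cO(\kappa^{10}\epsilon^{-2})$
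iterations make $x_\tau$ an $\epsilon$-stationary point. Each iteration uses
three stochastic gradients and two matrix-vector products.
\end{proof}

\section{Discussions of Related Work}\label{app:related}

Table~\ref{tab:compare} lists how the closest analyses handle the moving
targets.

\begin{table}[ht]
\centering\footnotesize
\caption{Analyses with step sizes of equal order. SA stands for stochastic
approximation.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
\textbf{Analysis} & \textbf{Method} & \textbf{Extra requirement}
 & \textbf{Main device}\\
\midrule
\citet{dagreou2022} & SOBA & Lipschitz $\nabla^2f$, $\nabla^3g$
 & expansion of the targets\\
\citet{chen2024} & MA-SOBA & momentum step & averaged hypergradients\\
\citet{huang2024} & SA, SOBA & none & distances between pairs of times\\
\citet{chandak2025} & SA & contractive slow map & averaged noise\\
\citet{zhou2026a} & SSAID & stability hypothesis & coupled recursions\\
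This paper & SSAID & none & averaged iterate\\
\bottomrule
\end{tabular}
\end{table}

The argument of \citet{zhou2026a} passes through twelve lemmas and two
corollaries. It compares $\hv_k$ with the solution of the linear system at
$(x_k,\hy_k)$, so it must also bound the increments of $\hy_k$. This is where
the stability hypothesis enters. Our target $v^*(z_k)$ does not involve $\hy_k$,
so those increments never appear. There is also a step that we could not
reconstruct. Their Lemmas~7 and~18 contain terms proportional to
$\alpha^{-1}\EE\norm{x_k-x_{k-1}}^2$. For fixed $\kappa$, the noise in these
terms has order $\alpha$, whereas the recursion deduced from them in the proof
of their Lemma~20 has a noise term of order $\alpha^2$. This is the loss
described in Remark~\ref{rem:why}, and the moving average removes it.

\citet{huang2024} allow any number of inner sequences and more general noise.
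Their theorem concerns simultaneous updates and is stated without the dependence
on $\kappa$. For each time $k$, they compare an inner sequence with a recursion
whose other arguments are frozen at time $k$. This produces weighted sums of
$\EE\norm{x_k-x_j}^2$ over all $j<k$, together with similar sums for the inner
sequences, and these must be estimated in turn. In our proof the single number
$D$ replaces all of them.

\citet{chandak2025} treats one inner sequence and a contractive outer problem,
so his theorem does not cover \eqref{eq:prob}. His proof bounds the averaged
noise separately and then adds two mutually dependent recursions. Our three
bounds come from the same lemma, and each depends only on $H$ and the bounds
before it.

\end{document}
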